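# When Can Heterogeneity Imitate Complexity? A Sharp Bound for Multi-Attribute Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choices that look like responses to difficult comparisons may instead come from a population whose members have different tastes. This paper asks when the leading attribute-based models of comparison difficulty can be explained in this way, with no restriction on individual utilities and with individual noise limited only by Simple Scalability. These models are linear: their choice probabilities depend only on the direction of the attribute difference. I show that if a linear rule on $d$ attributes is collectively rationalizable by Simple Scalability, then shrinking it toward one half by the factor $d$ yields a linear random coefficients model. The factor $d$ is sharp for every $d$. Two attributes never separate norm-based difficulty from heterogeneity, whereas three separate them for every norm and a generic link function. In the Euclidean model, the best fit by heterogeneity can miss by nearly $1/4$, the largest error possible for any Weak Utility rule. With enough attributes, heterogeneity cannot explain the tradeoff model of Shubatt and Yang unless its curvature parameter equals 1 or 2.

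## 1 Introduction

A consumer comparing two phone plans rarely errs when one is cheaper on every margin. She errs more often when a lower monthly fee must be weighed against a higher price for data. Models of *comparison difficulty* capture this by dividing the utility difference between two options by a distance between their attributes (Halff, 1976; Natenzon, 2019; He and Natenzon, 2023; Shubatt and Yang, 2026). Yet consumers who differ only in their tastes display a similar pattern: they agree when there is no tradeoff and split when there is one. The first explanation treats the split as a welfare loss, and the second need not. When can aggregate choices tell the two apart?

Si (2026) makes the question precise. Aggregate choices satisfy *Collective Simple Scalability* if they are an average of individual rules in which comparison difficulty plays no role. Si describes this set as a polytope, gives a statistical test, and finds that heterogeneity explains two experimental datasets well. That analysis leaves open whether the attribute-based models used in applications belong to the polytope. Its facets are unknown in general. Moreover, the empirical tests use at most five options at a time, and Si shows that on so few options every rule with distance-based difficulty passes.

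The main contribution of this paper is a bound on everything that heterogeneity can generate on an attribute space (Theorem 1). It applies to *linear* rules, whose choice probabilities depend only on the direction of the attribute difference. Linearity is a property of the aggregate. Individuals may have nonlinear, discontinuous or lexicographic tastes, and each may choose with noise. Nevertheless, if such a population generates a linear rule $\rho$ on $d$ attributes, then
$$\tfrac12+\tfrac1d\left(\rho-\tfrac12\right)$$
is generated by deterministic individuals with *linear* utilities. The factor $d$ cannot be lowered in any dimension. Individual noise, on the other hand, adds nothing: for linear rules, Collective Simple Scalability is equivalent to random utility.

The theorem replaces a search over all populations and all finite sets of options by the inversion of one integral transform. I use it to answer Si's question for two existing models.

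The first model divides a linear utility difference by a norm. With two attributes, heterogeneity can always imitate it. With three or more, for every norm and a generic link function, heterogeneity cannot imitate it even when choices are diluted by arbitrarily frequent trembles (Theorem 2). The discrepancy need not be small. In the Euclidean model it can approach $1/4$, which is the most that any Weak Utility rule allows.

The second model is the tradeoff model of Shubatt and Yang (2026). I derive explicit inequalities on its link function that any explanation by heterogeneity must satisfy (Theorem 3). In their preferred specification, with curvature $\gamma$, the inequalities fail for large $d$ whenever $\gamma\notin\{1,2\}$, whatever the tremble rate. At $\gamma=1/2$, five attributes suffice for error rates at dominance of up to 35 percent. Heterogeneity does explain $\gamma=1$. I do not decide $\gamma=2$.

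**Related Literature.** The closest work is Si (2026), who shows that Collective Simple Scalability coincides with random utility on at most six options and is strictly larger on seven or more. Theorem 1 restores the equivalence for linear rules on any number of options. That some rules with distance-based difficulty are not random utilities is known (He and Natenzon, 2024; Si, 2026). He and Natenzon (2023) and Shubatt and Yang (2026) compare their models with existing ones, and the latter address heterogeneity empirically. I claim no novelty for comparisons with linear random coefficients. The new step is to pass from that class to unrestricted heterogeneity.

On all finite menus, Gul and Pesendorfer (2006) characterize random linear utility by linearity, regularity, extremeness and continuity. Lin (2020) shows that nonlinear populations can generate such behavior too. Theorem 1 measures how far a linear random utility can depart from random linear utility when only binary menus are observed. Ichimura and Thompson (1998) and Gautier and Kitamura (2013) study binary choice with linear random coefficients. The transform used below, its uniqueness property and its implications for smoothness are familiar from their work.

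The proofs borrow several ideas. The decomposition of a scalable rule into semiorders goes back to Roberts (1971), and the energy argument to Szemerédi (1978). The logarithmic spectral bound for rankings is a form of the triangular truncation estimate of Kwapień and Pełczyński (1970). Charikar, Makarychev and Makarychev (2007) use such a bound for acyclic subgraphs. The extremal population combines elimination by aspects (Restle, 1961; Tversky, 1972) with the interleaving of digits in Morton (1966). The argument that jumps must extend along whole hyperplanes parallels results on shallow neural networks (E and Wojtowytsch, 2022).

Section 2 presents the bound, Section 3 applies it, and Section 4 concludes. The Appendix contains the proofs.

## 2 Linear Rules and Collective Rationalizability

### 2.1 Three Classes of Populations

Let $Z$ be a finite set of options. A binary choice rule gives the probability $\rho(x,y)=1-\rho(y,x)$ that $x$ is chosen over $y$. Its *kernel* is the skew-symmetric matrix $2\rho-1$. Throughout, $\operatorname{sgn}0=0$.

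**Definition 1 (Collective Rationalizability).**

(i) A rule satisfies *Simple Scalability* if $\rho(x,y)=F(u(x),u(y))$, where $u:Z\to\mathbb R$ and $F$ is strictly increasing in its first argument and strictly decreasing in its second.

(ii) It satisfies *Collective Simple Scalability* (Collective SS) if it lies in the closed convex hull of the rules in (i).

(iii) It is a *random utility* (RU) if its kernel lies in the convex hull $\mathcal R(Z)$ of the kernels of linear orders on $Z$.

The closure in (ii) follows Si (2026). Every linear order is a limit of logit rules, so RU implies Collective SS. The set $\mathcal R(Z)$ is compact and symmetric about zero. Breaking ties at random shows that it contains $\operatorname{sgn}(u(x)-u(y))$ for every $u$.

From now on, options are attribute vectors in $\mathbb R^d$. A rule on $\mathbb R^d$ is Collective SS, or RU, if its restriction to every finite set is. A failure of Collective SS is therefore a failure on some finite set of options, where Si's test applies.

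**Definition 2 (Linear Rule).** A rule on $\mathbb R^d$ is *linear* if $2\rho(x,y)-1=f(x-y)$, where $f$ is odd, continuous on $\mathbb R^d\setminus\{0\}$, and satisfies $f(\lambda z)=f(z)$ for all $\lambda>0$. I also call $f$ its kernel.

Every finite set has a scaled translate inside any given open set. Hence the results also cover linear rules on a box of attributes or on a simplex of lotteries.

The third class of populations consists of individuals who maximize $\beta\cdot x$. For a finite nonnegative Borel measure $\mu$ on the unit sphere $\mathbb S^{d-1}$, let
$$h_\mu(z)=\int\operatorname{sgn}(\beta\cdot z)\,\mu(d\beta).$$

**Definition 3 (Random Coefficients and Weight).** A linear rule is a *random coefficients* rule if $f=h_\mu$ for a probability measure $\mu$. The *weight* of a bounded measurable function $f$ is
$$W(f)=\inf\{\mu(\mathbb S^{d-1}):\ f=h_\mu\text{ almost everywhere}\},\qquad\inf\varnothing=\infty .$$

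The weight is the mass of linear types needed to produce $f$. Lemma 1 in the Appendix shows that the infimum is attained when finite, and that $f$ determines the odd part of $\mu$. Equal masses at $\beta$ and $-\beta$ cancel, so a linear rule is a random coefficients rule exactly when $W(f)\le1$.

### 2.2 The Sharp Bound

**Theorem 1 (Heterogeneity and Linear Tastes).** *Let $\rho$ be a linear rule on $\mathbb R^d$ with kernel $f$.*

*(i) $\rho$ is Collective SS if and only if it is RU.*

*(ii) If $W(f)\le1$, then $\rho$ is Collective SS. If $\rho$ is Collective SS, then $W(f)\le d$; that is, $\frac12+\frac1d(\rho-\frac12)$ is a random coefficients rule.*

*(iii) The supremum of $W(f)$ over linear Collective SS rules on $\mathbb R^d$ is exactly $d$.*

Empirical specifications often allow trembles. Let $\rho_\alpha=\alpha\rho+(1-\alpha)/2$ be the rule that follows $\rho$ with probability $\alpha$ and otherwise tosses a coin. Its kernel has weight $\alpha W(f)$, which gives the following consequence.

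**Corollary 1 (Trembles).** *Let $\rho$ be linear. Then $\rho_\alpha$ is Collective SS for some $\alpha>0$ if and only if $W(f)<\infty$. It is Collective SS when $\alpha W(f)\le1$, and it is not when $\alpha W(f)>d$.*

The proof of Theorem 1 has three steps.

***Step 1: Remove individual noise.***

**Proposition 1 (Noise Adds Nothing).** *On a finite set, every Collective SS kernel lies in $3\mathcal R(Z)$. Every linear Collective SS rule is RU.*

A scalable individual can be replaced by a mixture of individuals who ignore utility differences below a threshold. A linear rule looks the same at every spatial scale, so we may choose the scale at which to examine such an individual. At most scales, her utility levels near the threshold are thoroughly mixed in space. A random ranking can then reproduce the effect of the threshold.

***Step 2: Replace arbitrary tastes by linear tastes.*** The next statement allows an approximation error, which is needed in Section 3.

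**Proposition 2 (Linearization).** *Let $f$ be the kernel of a linear rule, and let $a>0$ and $\delta\ge0$. Suppose that on every finite $Z\subset\mathbb R^d$ there is $S\in\mathcal R(Z)$ with $|f(x-y)-aS(x,y)|\le\delta$ for all $x,y\in Z$. Then there is a measure $\mu$ of mass at most $ad$ with $|f-h_\mu|\le\delta$ almost everywhere.*

The singular values of a ranking of $n$ options sum to about $\frac2\pi n\log n$. On a grid of side $N$, a linear rule contributes about $\frac2\pi nW(f)\log N$ to this sum, because each spatial scale contributes the same amount. The grid has $n=N^d$ points, which produces the factor $d$.

***Step 3: Attain the bound.***

**Proposition 3 (Sharpness).** *For every $d\ge2$ and $\varepsilon>0$, some linear RU rule on $\mathbb R^d$ has $W(f)>d-\varepsilon$.*

The individuals in the construction inspect the attributes in rotation and with increasing precision. Each attribute contributes one unit of weight. Between inspections they apply a finely periodic tie-break, which prevents the $d$ contributions from cancelling.

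*Proof of Theorem 1.* Part (i) is Proposition 1. Random coefficients rules are RU, which gives the first claim in (ii). The second follows from (i) and Proposition 2 with $a=1$ and $\delta=0$. Part (iii) is Proposition 3 for $d\ge2$, and $f=\operatorname{sgn}$ for $d=1$. ∎

**Remark 1.** For $d\ge2$, the constant 1 in (ii) is also sharp. Take three unit vectors $\beta_1,\beta_2,\beta_3$ that sum to zero. Draw one uniformly and apply a random matrix that is close to the identity and has a density. The resulting linear rule has $|f|\le\frac13$ and $f(-\beta_k)=\frac13$. For small $\varepsilon>0$, the kernel $(1+\varepsilon)f$ has weight at most $1+\varepsilon$. It violates the inequality $\sum_kf(-\beta_k)\le1$, which every RU rule satisfies. Thus no better pair of thresholds on $W$ exists.

## 3 Application: Two Existing Models

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and a utility vector $v$, scaled so that $\max_{z\ne0}v\cdot z/\|z\|=1$. A *link* is a continuous nondecreasing function $G:[-1,1]\to[0,1]$ with $G(r)+G(-r)=1$. Consider the linear rule
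$$\rho(x,y)=G\!\left(\frac{v\cdot(x-y)}{\|x-y\|}\right),\qquad x\ne y, \tag{1}$$
with kernel $f_G$. For strictly increasing $G$, this is a Moderate Utility rule in which the difficulty of a comparison is $\|x-y\|$. He and Natenzon (2023) study the case of a norm given by an inner product, which I call Euclidean. Shubatt and Yang (2026) use the $\ell_1$ norm.

### 3.1 Application 1: Difficulty Measured by a Norm

Links form a complete metric space under the uniform distance. A property is *generic* if it holds on a countable intersection of dense open sets. Strict monotonicity is one such property.

**Theorem 2 (Three Attributes Are Necessary and Sufficient).**

*(i) If $d=2$, then (1) is a random coefficients rule for every norm, utility vector and link.*

*(ii) If $d\ge3$, then for every norm and utility vector, a generic link has $W(f_G)=\infty$. For such a link, $\rho_\alpha$ is not Collective SS for any $\alpha>0$.*

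*(iii) If $d\ge3$ and the norm is Euclidean, then for every $\delta<\frac14$ there are a strictly increasing link and a finite set $Z$ such that every Collective SS rule on $Z$ differs from (1) by more than $\delta$ on some pair.*

The constant in (iii) is the best possible. Take any Weak Utility rule, so that $\rho(x,y)\ge\frac12$ exactly when $u(x)\ge u(y)$. A population in which three quarters follow an ordering consistent with $u$, and one quarter reverse it, matches every probability to within $\frac14$.

Part (i) has a direct implication for experimental design. In the model (1), binary aggregate data on two attributes cannot reject heterogeneity, however many options are used.

### 3.2 Application 2: Tradeoff Complexity

After rescaling attributes by their utility weights, the model of Shubatt and Yang (2026) is (1) with $v=(1,\dots,1)$ and the $\ell_1$ norm. Let $A(z)=\sum_iz_i^+$ and $B(z)=\sum_iz_i^-$ be the total advantage and disadvantage. The argument of $G$ is then $(A-B)/(A+B)$.

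Define a symmetric measure $\sigma$ on $\mathbb R$ by $\sigma((y,\infty))=G(1)-G(\tanh(y/2))$. Then
$$f_G(z)=\int\operatorname{sgn}\big(A(z)-e^yB(z)\big)\,\sigma(dy). \tag{2}$$
Thus $e^y$ is a random exchange rate between advantages and disadvantages. Assume that $G(1)-G(r)=O((1-r)^\eta)$ for some $\eta>0$, so that $\sigma$ has exponential tails. Define the real numbers
$$a_k=\int\Big(1+\frac{\mathrm iy}{\pi}\Big)^k\sigma(dy).$$

**Theorem 3 (Restrictions on Tradeoff Complexity).**

*(i) If the tradeoff rule on $d$ attributes is Collective SS, then $|a_k|\le k$ for every odd $k\le d$.*

*(ii) Suppose that, for some $\gamma>0$ and $c_0\neq0$,*
$$G(1)-G\Big(\frac{1-t}{1+t}\Big)=\sum_{n\ge0}c_nt^{\gamma+n},\qquad0<t<1 .$$
*If the tradeoff rule is Collective SS for every $d$, then $\gamma$ is an integer and $c_n=O(n)$.*

The specification preferred by Shubatt and Yang is
$$G(r)=1-\kappa-(\tfrac12-\kappa)(1-r)^\gamma\quad\text{for }r\ge0, \tag{3}$$
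with curvature $\gamma>0$ and error rate at dominance $\kappa\in[0,\frac12)$.

**Corollary 2 (Parametric Links).**

*(i) Under (3), the tradeoff rule is Collective SS for all $d$ if $\gamma=1$. If $\gamma\notin\{1,2\}$, then for every $\kappa$ it fails Collective SS for all sufficiently large $d$.*

*(ii) Under a probit link $G(r)=\Phi(br)$ with $b>0$, the tradeoff rule fails Collective SS for all sufficiently large $d$. With the same link and a Euclidean norm, (1) is Collective SS for all $d$.*

**Example 1 (Five attributes).** Take $\gamma=\frac12$ in (3), and write $m_j=\int y^j\,d\sigma/(1-2\kappa)$. For $s>0$,
$$\sqrt2\,e^{-s/2}\big(1-\tfrac12e^{-s}\big)\le\frac{\sigma(|y|>s)}{1-2\kappa}\le\sqrt2\,e^{-s/2}.$$
Hence $m_2\le8\sqrt2$ and $m_4\ge24\sqrt2\,(16-\frac8{81})$. It follows that
$$a_5=(1-2\kappa)\Big(1-\frac{10m_2}{\pi^2}+\frac{5m_4}{\pi^4}\Big)>17(1-2\kappa).$$
This exceeds 5 whenever $\kappa\le0.35$. With five attributes, no population of scalable individuals generates these choices.

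## 4 Conclusion

On an attribute space, unrestricted heterogeneity is at most $d$ times as powerful as heterogeneity in linear tastes, and this factor is exact. As a result, the confusion between heterogeneity and norm-based difficulty is unavoidable with two attributes and generically absent with three. Two questions remain.

**The intermediate range.** When $1<W(f)\le d$, the weight alone does not decide rationalizability. The argument above does not settle the tradeoff rule with $\gamma=2$.

**Small designs.** The results concern exact aggregate probabilities. The proofs use large grids, and I do not bound the number of options or observations needed to detect a violation. Small designs would make Theorem 3 usable with Si's statistical test.

## A Appendix

### A.1 Properties of the Weight

I repeatedly use the Dirichlet integral
$$\operatorname{sgn}t=\frac2\pi\int_0^\infty\sin(\lambda t)\frac{d\lambda}\lambda. \tag{4}$$
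Its truncations are uniformly bounded, so it may be integrated against any finite measure. In particular, if $\varphi$ is a Schwartz function and $\psi(\xi)=\int\varphi(z)\sin(\xi\cdot z)\,dz$, then
$$\int_0^\infty\psi(\lambda\xi)\frac{d\lambda}\lambda=\frac\pi2\int\varphi(z)\operatorname{sgn}(\xi\cdot z)\,dz. \tag{5}$$

**Lemma 1.**

*(a) The set $\mathcal B_a=\{h_\mu:\mu(\mathbb S^{d-1})\le a\}$ is convex, symmetric and weak-\* compact in $L^\infty(\mathbb R^d)$. Consequently $\mathcal B_a=\{W\le a\}$.*

*(b) If the kernel $f$ of a linear rule equals $h_\mu$ almost everywhere, then it does so everywhere.*

*(c) The almost-everywhere values of $h_\mu$ determine the odd part of $\mu$.*

*Proof.* (a) For $\varphi\in L^1$, the function $\beta\mapsto\int\varphi(z)\operatorname{sgn}(\beta\cdot z)\,dz$ is continuous on the sphere. Hence the linear map $\mu\mapsto h_\mu$ is weak-\* continuous, and $\mathcal B_a$ is the image of a compact convex set. Reflecting $\mu$ changes the sign of $h_\mu$. Compactness gives $\bigcap_{a'>a}\mathcal B_{a'}=\mathcal B_a$.

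(b) The average of $\operatorname{sgn}(\beta\cdot{})$ over a small ball centered at $z$ tends to $\operatorname{sgn}(\beta\cdot z)$, also when $\beta\cdot z=0$. Average both sides of $f=h_\mu$ and use the continuity of $f$ at $z\ne0$.

(c) Let $m$ be smooth and odd on the sphere. Choose $\zeta\in C_c^\infty(0,\infty)$ with $\int\zeta(\lambda)\,d\lambda/\lambda=1$. Then $\psi(\xi)=m(\xi/|\xi|)\zeta(|\xi|)$ is the sine transform of an odd Schwartz function $\varphi$. By (5), $\int m\,d\mu=\frac\pi2\int\varphi h_\mu$. ∎

### A.2 Proof of Proposition 1

Write $s(t)=\operatorname{sgn}(t)\mathbf 1\{|t|>1\}$.

**Lemma 2.**

*(a) Every Collective SS kernel on $Z$ is a finite mixture of kernels $s(u(x)-u(y))$.*

*(b) For any $a,b:Z\to\mathbb R$, the matrix $I(x,y)=\mathbf 1\{a_x>b_y\}-\mathbf 1\{a_y>b_x\}$ lies in $3\mathcal R(Z)$.*

*Proof.* (a) Let $\rho$ satisfy Simple Scalability with utility $u_0$. For $0<\tau<1$, write $xP_\tau y$ if $2\rho(x,y)-1>\tau$. Then
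$$2\rho(x,y)-1=\int_0^1\big(\mathbf 1\{xP_\tau y\}-\mathbf 1\{yP_\tau x\}\big)\,d\tau .$$
Each relation $P=P_\tau$ is irreflexive. If $xPy$ and $zPw$, comparing $u_0(x)$ with $u_0(z)$ gives $xPw$ or $zPy$. If $xPy$ and $yPz$, comparing $u_0(w)$ with $u_0(y)$ gives $xPw$ or $wPz$.

Scott and Suppes (1958) show that any relation on a finite set with these three properties has the form $xPy\iff u(x)>u(y)+1$. There are finitely many such relations, so the convex hull of their kernels is closed. This proves (a).

(b) Increase $b$ slightly so that $a_x\ne b_y$ for all $x,y$. This does not change $I$, and now
$$2I(x,y)=\operatorname{sgn}(a_x-b_y)+\operatorname{sgn}(b_x-a_y).$$
Let each $c_x$ equal $a_x$ or $b_x$ with equal probability, independently across $x$. Then
$$I(x,y)=2\,\mathbb E\operatorname{sgn}(c_x-c_y)-\tfrac12\operatorname{sgn}(a_x-a_y)-\tfrac12\operatorname{sgn}(b_x-b_y).$$
The absolute values of the coefficients sum to 3. ∎

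Taking $a=u-1$ and $b=u$ proves the first claim of Proposition 1. The second needs one more lemma.

**Lemma 3.** *Let $(U_x)_{x\in Z}$ be independent random variables with finitely many values, and let $p^x$ be the law of $\lfloor U_x\rfloor$. Let $p$ be a finitely supported probability vector on $\mathbb Z$, and let $m\ge2$ be an integer. There is $S\in\mathcal R(Z)$ such that, for $x\neq y$,*
$$|\mathbb E\,s(U_x-U_y)-S(x,y)|\le\frac1m+2m\big(\|p^x-p\|_2+\|p^y-p\|_2\big).$$

*Proof.* Let $V_x^k\in[0,1)$ have the law of $U_x-k$ given $\lfloor U_x\rfloor=k$, chosen arbitrarily if this event is null. Take these variables to be independent. For $x\ne y$, put
$$s_{kl}(x,y)=\mathbb E\,s(k+V_x^k-l-V_y^l).$$
Then $s_{kk}=0$, and $s_{kl}=\operatorname{sgn}(k-l)$ when $|k-l|\ge2$. Moreover,
$$I_k(x,y):=(s_{k+1,k}+s_{k,k+1})(x,y)=\Pr[V_x^{k+1}>V_y^k]-\Pr[V_y^{k+1}>V_x^k].$$
By Lemma 2(b), $I_k\in3\mathcal R(Z)$.

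Partition $\mathbb Z$ into blocks $J$ of $m$ consecutive integers, using a uniformly random offset. Within a block, the terms with $|k-l|\ge2$ cancel in pairs, so
$$\sum_{k,l\in J}p_kp_ls_{kl}=\sum_{k,k+1\in J}p_kp_{k+1}I_k .$$
The sum of the coefficients on the right is at most the product of the even and the odd mass of $J$. This is at most $p(J)^2/4$. Since $3/4\le1$, the displayed matrix equals $p(J)^2S_J$ for some $S_J\in\mathcal R(Z)$.

Rank options first by the block containing $\lfloor U_x\rfloor$. Within block $J$, use an independent random order with kernel $S_J$. Let $S$ be the resulting kernel.

When the two blocks differ, this ranking agrees with $s(U_x-U_y)$ unless the two integer parts are adjacent. A block boundary separates a given adjacent pair with probability $1/m$, and the error is then at most 1.

For a given offset, the contributions from equal blocks to the two kernels are
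$$\sum_J\sum_{k,l\in J}p^x_kp^y_ls_{kl}(x,y)\qquad\text{and}\qquad\sum_Jp^x(J)p^y(J)S_J(x,y).$$
Each differs from $\sum_Jp(J)^2S_J(x,y)$ by at most
$$\sum_J\sum_{k,l\in J}|p_k^xp_l^y-p_kp_l|\le m\big(\|p^x-p\|_2+\|p^y-p\|_2\big).$$
The last step uses Cauchy–Schwarz and the fact that probability vectors have $\ell_2$ norm at most 1. ∎

Now let $f$ be the kernel of a linear Collective SS rule. Fix a finite set $Z$ and $\varepsilon>0$. We may scale and translate $Z$ into $(0,1)^d$. Divide the unit cube into $b^d$ equal subcubes. For a large integer $b$, the points of $Z$ lie in distinct subcubes, and moving them within their subcubes changes each $f(x-y)$ by at most $\varepsilon$.

Consider the grid $\{0,\dots,b^L-1\}^d$ with its $b$-adic cubes of levels $0,\dots,L$. On this grid, Lemma 2(a) gives a random $u$ with $f(x'-y')=\mathbb E\,s(u(x')-u(y'))$.

Independently of $u$, choose a level uniformly from $\{0,\dots,L-1\}$ and a uniform cube $Q$ at that level. For $x\in Z$, let $Q_x$ be the child of $Q$ in the position of $x$. Draw independent uniform points $X_x\in Q_x$. By linearity of the rule,
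$$|\mathbb E\,s(u(X_x)-u(X_y))-f(x-y)|\le\varepsilon .$$

For fixed $u$, let $p(Q)$ be the distribution of $\lfloor u\rfloor$ on $Q$. Along the nested cubes containing a uniform grid point, $p(Q)$ is a martingale in the unit ball of $\ell_2$. Its expected squared increments therefore sum to at most 1. Each child has conditional probability $b^{-d}$, so
$$\mathbb E\|p(Q_x)-p(Q)\|_2^2\le b^d/L .$$

Apply Lemma 3 conditionally on $(u,Q)$, with $U_x=u(X_x)$ and $p=p(Q)$, and then average. The matrix $f(x-y)$ is entrywise within
$$\varepsilon+\frac1m+4m\sqrt{b^d/L}$$
of $\mathcal R(Z)$. Let $L\to\infty$, then $m\to\infty$, and then $\varepsilon\to0$. Since $\mathcal R(Z)$ is closed, the rule is RU on $Z$. ∎

### A.3 Proof of Proposition 2

*Rankings.* Let $\|S\|_*$ be the sum of the singular values of $S$. The $n\times n$ matrix $\operatorname{sgn}(j-i)$ has orthogonal eigenvectors $(\omega^j)_j$, where $\omega^n=-1$, with eigenvalues $(1+\omega)/(1-\omega)$. Thus every $S\in\mathcal R(Z)$ with $|Z|=n$ satisfies
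$$\|S\|_*\le\sum_{j=1}^n\Big|\cot\frac{(2j-1)\pi}{2n}\Big|\le\frac{4n}\pi\sum_{j\le n/2}\frac1{2j-1}\le\frac2\pi\,n(\log n+2). \tag{6}$$

*Separation.* For $\varphi\in L^1$, put
$$m(\varphi)=\sup_\beta\Big|\int\varphi(z)\operatorname{sgn}(\beta\cdot z)\,dz\Big|.$$
The set $\mathcal B_{ad}+\{e:\|e\|_\infty\le\delta\}$ is convex and weak-\* compact. By the separation theorem, it contains $f$ provided that
$$\int f\varphi\le ad\,m(\varphi)+\delta\|\varphi\|_1\qquad\text{for all }\varphi\in L^1. \tag{7}$$
Replacing $\varphi$ by its odd part preserves $\int f\varphi$ and $m(\varphi)$, and does not increase $\|\varphi\|_1$. By density, we may therefore assume that $\varphi$ is odd and belongs to $C_c^\infty(\mathbb R^d\setminus\{0\})$. Let $\psi$ be its sine transform.

*A test matrix.* Fix a Lipschitz function $w:\mathbb R\to[0,1]$ supported in $[\eta,1-\eta]$, where $\eta>0$. For a large integer $N$, put $L=\log N$ and
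$$K(z)=\int_0^\infty w\Big(\frac{\log\lambda}L\Big)\lambda^{-d}\varphi(z/\lambda)\frac{d\lambda}\lambda .$$
This function is odd, smooth and compactly supported. Writing $\theta=\xi/|\xi|$, its sine transform is
$$\Psi(\xi)=\int_0^\infty w\Big(\frac{\log t-\log|\xi|}L\Big)\psi(t\theta)\frac{dt}t .$$

Since $\psi$ is a Schwartz function with $\psi(0)=0$, the integral $\int_0^\infty|\log t|\,|\psi(t\theta)|\,dt/t$ is bounded uniformly in $\theta$. Replacing the factor $w(\cdot)$ by the constant $w(-\log|\xi|/L)$ thus costs $O(1/L)$. By (5),
$$\sup_\xi|\Psi(\xi)|\le\frac\pi2m(\varphi)+O(1/L).$$
Only scales $\lambda\ge N^\eta$ enter $K$. The rapid decay of $\psi$ therefore also gives $|\Psi(\xi)|=O(N^{-\eta}|\xi|^{-d-1})$ for $|\xi|\ge\pi$. Poisson summation now yields, uniformly in $\xi\in[-\pi,\pi]^d$,
$$\Big|\sum_{z\in\mathbb Z^d}K(z)e^{\mathrm i\xi\cdot z}\Big|=\Big|\sum_{k\in\mathbb Z^d}\Psi(\xi+2\pi k)\Big|\le\frac\pi2m(\varphi)+o(1).$$

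This bounds the norm of convolution with $K$ on $\ell_2(\mathbb Z^d)$. It therefore bounds the operator norm of the matrix $\Gamma(x,y)=K(x-y)$ on the grid $Z_N=\{1,\dots,N\}^d$. By (6), every $S\in\mathcal R(Z_N)$ satisfies
$$\sum_{x,y}\Gamma(x,y)S(x,y)\le\|\Gamma\|_{\rm op}\|S\|_*\le N^dL\,\big(d\,m(\varphi)+o(1)\big). \tag{8}$$

*Evaluation on $f$.* By the homogeneity of $f$,
$$\sum_{x,y}\Gamma(x,y)f(x-y)=\int_0^\infty w\Big(\frac{\log\lambda}L\Big)\sum_{z\in\mathbb Z^d}\lambda^{-d}(f\varphi)(z/\lambda)\prod_i(N-|z_i|)^+\,\frac{d\lambda}\lambda .$$
Only $N^\eta\le\lambda\le N^{1-\eta}$ and $|z|=O(\lambda)$ contribute. In this range the product is $N^d(1+o(1))$, and the Riemann sums of the continuous function $f\varphi$ converge uniformly. Hence, with $\bar w=\int w$,
$$\sum_{x,y}\Gamma(x,y)f(x-y)=N^dL\Big(\bar w\int f\varphi+o(1)\Big).$$
The same calculation gives
$$\sum_{x,y}|\Gamma(x,y)|\le N^dL\big(\bar w\|\varphi\|_1+o(1)\big).$$

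Combine these two estimates with (8) and the hypothesis on $Z_N$. As $N\to\infty$, we obtain
$$\bar w\int f\varphi\le ad\,m(\varphi)+\delta\bar w\|\varphi\|_1 .$$
Letting $\bar w\to1$ proves (7). ∎

### A.4 Proof of Proposition 3

*The population.* Fix an integer $q\ge2$ and a number $M\ge2$. An individual goes through stages $(k,j)\in\mathbb Z\times\{1,\dots,d\}$ in lexicographic order. Stage $(k,j)$ consists of two operations, each applied only to the ties left by all earlier operations. All random choices are independent.

1. Place a Poisson process of intensity $M^{k+1}-M^k$ on the $j$th axis. Rank options by the interval that contains $x_j$, with higher intervals preferred.
2. Divide $\mathbb R/2\pi\mathbb Z$ into $q$ equal arcs, and draw a uniform phase $\theta$. Color each option by the arc containing $M^{k+2}x_j+\theta$. Rank the colors uniformly at random.

On a fixed finite set, stage $(k,j)$ separates some pair with probability $O(M^k)$ as $k\to-\infty$. Almost surely, there is thus a first stage that separates a pair, and every pair is eventually separated. The procedure defines a random linear order.

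Finally, apply this procedure to $\lambda x$ rather than $x$, where $\log\lambda$ is uniform on $[0,\log M]$. Call the resulting RU kernel $f(x-y)$.

*The kernel.* Two points at distance $t$ on the circle receive the same color with probability
$$\chi(t)=\Big(1-\frac q{2\pi}\operatorname{dist}(t,2\pi\mathbb Z)\Big)^+ .$$
This function is an autocorrelation, so its Fourier coefficients are nonnegative. They sum to 1, they are $O(n^{-2})$, and the constant coefficient is $1/q$. Hence $\chi(t)=\mathbb E\cos(\nu t)$ for a symmetric integer variable $\nu$ with $\Pr[\nu=0]=1/q$ and $\mathbb E|\nu|^{1/2}<\infty$.

The second operation contributes zero to the kernel. Before the rescaling by $\lambda$, stage $(0,j)$ therefore contributes
$$g_j(z)=\operatorname{sgn}(z_j)\big(e^{-|z_j|}-e^{-M|z_j|}\big)\prod_{i<j}e^{-M|z_i|}\prod_{i>j}e^{-|z_i|}\ \prod_{i=1}^d\ \prod_{l\le1+\mathbf 1\{i<j\}}\chi(M^lz_i).$$
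Stage $(k,j)$ contributes $g_j(M^kz)$. These contributions are absolutely summable, because they come from disjoint events. Thus
$$f(z)=\frac1{\log M}\sum_{j=1}^d\int_0^\infty g_j(\lambda z)\frac{d\lambda}\lambda. \tag{9}$$

Let $\Delta>0$ have the density
$$\frac1{\log M}\Big(\frac t{1+t^2}-\frac t{M^2+t^2}\Big).$$
Integrating this density shows that $\Delta\to\infty$ and $\Delta/M\to0$ in probability as $M\to\infty$. The standard formula $\int_0^\infty\frac{t\sin(tz)}{a^2+t^2}\,dt=\frac\pi2\operatorname{sgn}(z)e^{-a|z|}$ gives
$$\operatorname{sgn}(z_j)\big(e^{-|z_j|}-e^{-M|z_j|}\big)=\frac{2\log M}\pi\,\mathbb E\sin(\Delta z_j).$$

Let $C_i$ be standard Cauchy variables and $\nu_{il}$ copies of $\nu$, all independent of each other and of $\Delta$. Define a random vector $\beta^j$ by
$$\beta^j_i=\begin{cases}MC_i+\sum_{l\le2}M^l\nu_{il},&i<j,\\[2pt] \Delta+\sum_{l\le1}M^l\nu_{il},&i=j,\\[2pt] C_i+\sum_{l\le1}M^l\nu_{il},&i>j.\end{cases}$$
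The series converge almost surely because $\mathbb E|\nu|^{1/2}<\infty$. For the same reason, $\sum_{l\le0}M^l\nu_{il}$ is bounded in probability, uniformly in $M$.

All summands other than $\Delta$ are symmetric, so $g_j(z)=\frac{2\log M}\pi\,\mathbb E\sin(\beta^j\cdot z)$. Equations (4) and (9) now give
$$f(z)=\sum_{j=1}^d\mathbb E\operatorname{sgn}(\beta^j\cdot z). \tag{10}$$
Each $\beta^j$ has a density, so $f$ is continuous away from zero. The rule is therefore linear.

*Absence of cancellation.* Choose an integer $R$ with $\Pr[1\le|\nu|\le R]\ge1-2/q$. Choose $\eta>0$ so that $4\eta$ is smaller than every positive difference between numbers $\log(n/n')$ with integers $1\le n,n'\le R$.

Let $D_j$ be the open cone of positive multiples of vectors of the form
$$\beta_i=M^{1+\mathbf 1\{i<j\}}\,n_i\,e^{\eta_i},\qquad i=1,\dots,d, \tag{11}$$
where the $n_i$ are integers and
$$1\le|n_i|\le R,\qquad\max_{i\ne j}|\eta_i|<\operatorname{sgn}(n_j)\,\eta_j<\eta .$$

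For $\beta=\beta^j$, take $n_i$ to be the leading variable $\nu_{il}$ in coordinate $i$. On the event that all $|n_i|$ lie in $[1,R]$, we have $\eta_i=O_P(1/M)$ for $i\ne j$, while
$$\eta_j=\log\Big(1+\frac{\Delta+O_P(1)}{Mn_j}\Big).$$
Since $\Delta\to\infty$ and $\Delta/M\to0$ in probability,
$$\liminf_{M\to\infty}\Pr[\beta^j\in D_j]\ge(1-2/q)^d. \tag{12}$$

I claim that $D=\bigcup_jD_j$ is disjoint from $-D$ once $M>R^2e^{4\eta}$. Suppose instead that $\beta\in D_j$ and $-\beta\in D_{j'}$. By symmetry, assume $j\le j'$.

If $j<j'$, the first inclusion gives $|\beta_j/\beta_{j'}|\le Re^{2\eta}$. The second gives $|\beta_j/\beta_{j'}|\ge M/(Re^{2\eta})$. These bounds are incompatible.

If $j=j'$, pick $i\ne j$, and use primes for the parameters of $-\beta$ in (11). Computing $|\beta_j/\beta_i|$ in both ways gives
$$\log|n_j/n_i|+\eta_j-\eta_i=\log|n'_j/n'_i|+\eta'_j-\eta'_i .$$
By the choice of $\eta$, this forces $\eta_j-\eta_i=\eta_j'-\eta_i'$. But the left side has the sign of $n_j$, and the right side has the sign of $n_j'$, which is opposite. This proves the claim.

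The function $m=\mathbf 1_D-\mathbf 1_{-D}$ is odd and bounded by 1. By Lemma 1(c), $\int m\,d\mu$ is the same for every $\mu$ that represents $f$. Using the representation (10),
$$W(f)\ge\sum_{j=1}^d\mathbb E\,m(\beta^j)\ge\sum_{j=1}^d\big(2\Pr[\beta^j\in D_j]-1\big).$$
By (12), this exceeds $d-\varepsilon$ if $q$, and then $M$, are large enough. ∎

### A.5 Proof of Theorem 2

For $0<\tau<1$, let $C_\tau=\{z:v\cdot z>\tau\|z\|\}$. This is a nonempty open convex cone. Put $h^\tau=\mathbf 1_{C_\tau}-\mathbf 1_{-C_\tau}$. Then
$$f_G=2\int_0^1h^\tau\,dG(\tau),\qquad2\int_0^1dG\le1 .$$

**(i)** In the plane, $C_\tau=\{z:\beta_1\cdot z>0,\ \beta_2\cdot z>0\}$ for some unit vectors $\beta_1,\beta_2$. Hence
$$h^\tau(z)=\tfrac12\operatorname{sgn}(\beta_1\cdot z)+\tfrac12\operatorname{sgn}(\beta_2\cdot z)$$
almost everywhere. By Lemma 1(a), $f_G\in\mathcal B_1$.

For the remaining parts, write $C=C_{1/2}$ and $h=h^{1/2}$. The function $h$ is a bounded pointwise limit of kernels $f_G$ with strictly increasing links. It is therefore also their weak-\* limit.

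**(ii)** First I show that $W(h)=\infty$. Suppose that $h=h_\mu$ almost everywhere. For any $z\ne0$ and any $w$, dominated convergence gives
$$\lim_{\varepsilon\downarrow0}h_\mu(z+\varepsilon w)=h_\mu(z)+\int_{z^\perp}\operatorname{sgn}(\beta\cdot w)\,\mu(d\beta). \tag{13}$$

Choose a nonzero $z_0\in\partial C$ with a unique supporting hyperplane. Such points exist because the boundary of a convex set is differentiable almost everywhere. Let $\beta_0$ be the inner unit normal there. For almost every $w$,
$$h(z_0+\varepsilon w)\to\tfrac12+\tfrac12\operatorname{sgn}(\beta_0\cdot w).$$
Compare this with (13) along a sequence $\varepsilon\to0$, take odd parts in $w$, and apply Lemma 1(c) to the restriction of $\mu$ to $z_0^\perp$. We obtain
$$\mu(\{\beta_0\})-\mu(\{-\beta_0\})=\tfrac12 .$$

Since $d\ge3$, there is $z_1\ne0$ orthogonal to both $v$ and $\beta_0$. The function $h$ vanishes near $z_1$. The same argument shows that the restriction of $\mu$ to $z_1^\perp$ has zero odd part. Since $\pm\beta_0\in z_1^\perp$, this is a contradiction.

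The sets $E_k=\{G:W(f_G)\le k\}$ are closed by Lemma 1(a). Suppose that $E_k$ has an interior point $G_0$. Then there is $t\in(0,1)$ such that $(1-t)G_0+tG\in E_k$ for every link $G$. It follows that $W(f_G)\le2k/t$ for every link. Passing to the limit gives $W(h)<\infty$, a contradiction.

Every $E_k$ is thus closed and nowhere dense, so a generic link has infinite weight. Corollary 1 gives the last claim.

**(iii)** Suppose that the claim fails for some $\delta\in[0,\frac14)$. Then, for every strictly increasing link, $f_G$ is within $2\delta$ of a Collective SS kernel on every finite set. By Propositions 1 and 2, $f_G$ belongs to the weak-\* compact set
$$\mathcal B_{3d}+\{e:\|e\|_\infty\le2\delta\}.$$
So does $h$. Hence $|h-h_\mu|\le2\delta$ almost everywhere for some $\mu$ of mass at most $3d$.

Let $z\in\partial C$ be nonzero. In every neighborhood of $z$, the function $h$ takes each of the values 0 and 1 on a set of positive measure. The oscillation of $h_\mu$ on that neighborhood is therefore at least $1-4\delta$. It is also at most twice the mass of those $\beta$ for which $\beta^\perp$ meets the neighborhood. Shrinking the neighborhood gives
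$$\mu(z^\perp)\ge\tfrac12(1-4\delta).$$

For a Euclidean norm and $d\ge3$, the boundary $\partial C$ is a round cone after a linear change of coordinates. It is not covered by finitely many hyperplanes. For every $n$, we can thus choose $z_1,\dots,z_n\in\partial C$ such that any $d$ of them are linearly independent. Each unit vector is orthogonal to at most $d-1$ of these points, so
$$\tfrac n2(1-4\delta)\le\sum_{i=1}^n\mu(z_i^\perp)\le3d(d-1).$$
This fails for large $n$. ∎

### A.6 Proofs of Theorem 3 and Corollary 2

The numbers $a_k$ record correlations among the signs of the coefficients.

**Lemma 4.** *If the tradeoff kernel on $\mathbb R^d$ equals $h_\mu$, then for every odd $k\le d$ and all distinct $i_1,\dots,i_k$,*
$$\int\prod_{l=1}^k\operatorname{sgn}(\beta_{i_l})\,\mu(d\beta)=a_k .$$

*Proof.* By the symmetry of $f_G$, it suffices to treat the first $k$ coordinates. By Lemma 1(b), $f_G=h_\mu$ holds everywhere, including on this coordinate subspace.

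For $0<\varepsilon\le1$, let $T_1,\dots,T_k$ be independent Gamma variables with shape $\varepsilon$ and scale 1. Define the linear functional
$$\Lambda_\varepsilon(h)=\frac\pi2\,k\,\varepsilon^{1-k}\sum_{e\in\{\pm1\}^k}e_1\cdots e_k\ \mathbb E\,h(e_1T_1,\dots,e_kT_k,0,\dots,0).$$
If $h(z)=\operatorname{sgn}\sum_l(p_lz_l^+-q_lz_l^-)$, then (4) gives
$$\Lambda_\varepsilon(h)=k\varepsilon^{1-k}\operatorname{Im}\int_0^\infty\prod_{l=1}^kD_{p_l,q_l}(\lambda)\frac{d\lambda}\lambda, \tag{14}$$
where
$$D_{p,q}(\lambda)=(1-\mathrm i\lambda p)^{-\varepsilon}-(1+\mathrm i\lambda q)^{-\varepsilon}.$$

Suppose that $pq>0$. Put $Y=|\log(q/p)|$, $P=\log(1-\mathrm i\lambda p)$ and $Q=\log(1+\mathrm i\lambda q)$. After rescaling $\lambda$ so that $\min(|p|,|q|)=1$, we have
$$|D_{p,q}|\le\varepsilon\,|P-Q|\min(1,\lambda^{-\varepsilon}),\qquad|P-Q|\le\min(2\lambda e^Y,\ Y+\pi). \tag{15}$$
Splitting the integral at $e^{-Y}$ and at 1 gives
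$$\varepsilon^{1-k}\int_0^\infty|D_{p,q}|^k\frac{d\lambda}\lambda\le C_k(1+Y)^{k+1}, \tag{16}$$
where $C_k$ depends only on $k$.

Now substitute $\lambda=e^{\tau/\varepsilon}$ in (14). As $\varepsilon\to0$, for each $\tau\ne0$,
$$\frac{D_{p,q}(e^{\tau/\varepsilon})}\varepsilon\to\mathbf 1\{\tau>0\}\,e^{-\tau}\big(\log(q/p)+\mathrm i\pi\operatorname{sgn}p\big).$$
By (15), the left side is bounded by a constant, depending on $p$ and $q$, times $e^{-|\tau|}$. Dominated convergence yields
$$\Lambda_\varepsilon(h)\to\operatorname{Im}\prod_{l=1}^k\big(\log(q_l/p_l)+\mathrm i\pi\operatorname{sgn}p_l\big).$$

For $h(z)=\operatorname{sgn}(\beta\cdot z)$, take $p_l=q_l=\beta_l$. The limit is $\operatorname{Im}[(\mathrm i\pi)^k]\prod_l\operatorname{sgn}\beta_l$. This also holds if some $\beta_l=0$, because then (14) vanishes. By (16) and Hölder's inequality, $\Lambda_\varepsilon(h)$ is bounded uniformly in $\beta$ and $\varepsilon$.

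For $h=\operatorname{sgn}(A-e^yB)$, take $p_l=1$ and $q_l=e^y$. Since $k$ is odd, the limit is
$$\operatorname{Im}(y+\mathrm i\pi)^k=\operatorname{Im}[(\mathrm i\pi)^k]\,\operatorname{Re}(1+\mathrm iy/\pi)^k .$$
Here (16) gives a bound that is integrable under $\sigma$.

Apply $\Lambda_\varepsilon$ to the two representations of $f_G$, namely $h_\mu$ and (2). Letting $\varepsilon\to0$ proves the lemma. ∎

*Proof of Theorem 3(i).* Restrict the rule to $k$ attributes. The restriction is a Collective SS tradeoff rule with the same link. Theorem 1 represents it by a measure of mass at most $k$. Lemma 4 gives $|a_k|\le k$. ∎

*Proof of Theorem 3(ii).* For complex $s$ near zero, let
$$\hat\sigma(s)=\int e^{sy}\sigma(dy),\qquad H(s)=\sin(\pi s)\,\hat\sigma(s).$$
Then $H^{(k)}(0)=\int\operatorname{Im}(y+\mathrm i\pi)^k\,d\sigma$, which vanishes for even $k$. Thus
$$H(s)=\sum_{k\text{ odd}}(-1)^{(k-1)/2}\,a_k\frac{(\pi s)^k}{k!}. \tag{17}$$
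By part (i), this series defines an entire function.

Next I bound $H$ on the real axis. For each $n\ge1$, let $\mu_n$ be a measure of mass at most $n$ that represents the rule on $\mathbb R^n$. For real $t$, Lemma 4 gives
$$\Big|\sum_{k\text{ odd}}(-1)^{(k-1)/2}\binom nka_kt^k\Big|=\Big|\operatorname{Im}\int\prod_{i=1}^n(1+\mathrm it\operatorname{sgn}\beta_i)\,d\mu_n\Big|\le n(1+t^2)^{n/2}.$$
Average over a Poisson variable $n$ with mean $\lambda=(\pi s)^2$, and take $t=1/(\pi s)$. Since $\mathbb E\binom nk=\lambda^k/k!$, the sum on the left becomes (17). The interchange of sums is justified by $|a_k|\le k$. For $s\ge1$, we obtain
$$|H(s)|\le\lambda\sqrt{1+t^2}\,\exp\big(\lambda(\sqrt{1+t^2}-1)\big)=O(s^2), \tag{18}$$
because the exponent is at most $\lambda t^2/2=1/2$.

Finally, the assumed expansion says that $\sigma((y,\infty))=\sum_nc_ne^{-(\gamma+n)y}$ for $y>0$. By the symmetry of $\sigma$,
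$$\hat\sigma(s)=\sigma(\mathbb R)+s\int_0^\infty(e^{sy}-e^{-sy})\,\sigma((y,\infty))\,dy .$$
The integral over $[0,1]$ is entire in $s$. On $[1,\infty)$, termwise integration gives
$$\int_1^\infty e^{sy}\sigma((y,\infty))\,dy=\sum_nc_n\frac{e^{s-\gamma-n}}{\gamma+n-s}.$$
This series converges locally uniformly away from its poles. Hence $\hat\sigma$ continues meromorphically to the plane, with at most a simple pole at $s=\gamma+n$ and residue $-(\gamma+n)c_n$ there.

Since $H$ is entire and $c_0\ne0$, we must have $\sin(\pi\gamma)=0$. Thus $\gamma$ is an integer, and $|H(\gamma+n)|=\pi(\gamma+n)|c_n|$. By (18), $c_n=O(n)$. ∎

*Proof of Corollary 2.* A failure of Collective SS on $d$ attributes persists when attributes are added. It therefore suffices in each negative case to find one $d$ at which it fails.

(i) Under (3), the series in Theorem 3(ii) is $(\frac12-\kappa)\,2^\gamma t^\gamma(1+t)^{-\gamma}$. Its coefficients satisfy $|c_n|\asymp n^{\gamma-1}$. Collective SS for every $d$ thus requires $\gamma\in\{1,2\}$.

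For $\gamma=1$, use elimination by aspects. On each axis, let cut points arrive as a unit-rate Poisson process in position and time. Rank each pair by the first cut that separates it, preferring the option above the cut. This defines a linear order on every finite set. The first separating cut favors $x$ with probability $A/(A+B)$, evaluated at $x-y$. Mixing with a uniformly random order, with probability $2\kappa$, gives (3).

(ii) The function $t\mapsto\Phi(b)-\Phi\big(b\frac{1-t}{1+t}\big)$ is holomorphic on the unit disc and has a simple zero at the origin. If its coefficients were $O(n)$, it would be $O((1-|t|)^{-2})$.

Take $\frac{1-t}{1+t}=Re^{\mathrm i\pi/3}$ and let $R\to\infty$. Then $1-|t|\asymp1/R$, whereas the standard asymptotic expansion of the error function gives
$$|\Phi(bRe^{\mathrm i\pi/3})|\asymp e^{b^2R^2/4}/R .$$
This contradicts the polynomial bound, so Theorem 3(ii) rules out Collective SS for large $d$.

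If instead $\|z\|^2=z^\top\Sigma z$, then normal coefficients $\beta\sim\mathcal N(bv,\Sigma)$ generate (1) exactly. ∎
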